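# Consistency of Least Squares in the Presence of Global Environment Shifts: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Srisawad, Branke and Tran-Thanh on bandits whose arm means share an additive, piecewise-constant shift. The theorem says that the least squares estimators of the means are inconsistent (part 1), while their differences are consistent under certain growth conditions (part 2). Part 2 is false as printed, and we give a counterexample. For non-adaptive policies, we prove part 1 and replace part 2 by a necessary and sufficient condition. The proof takes a few lines and needs none of the original covariance or growth assumptions. For arbitrary adaptive policies, a second short argument proves part 1 in full and part 2 under one additional overlap condition. That condition is weaker than a property which the original proof uses without justification.

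## 1 Introduction

In a Multi-Armed Bandit, a learner repeatedly picks one of several arms and observes a noisy reward. Best-arm identification (BAI) asks which arm has the largest mean [2]. Srisawad, Branke and Tran-Thanh [1] study this question when arm $i$ has mean $\mu_i+s_j$ in environment $j$, so that an unknown shift moves all arms together. Sample means are then misleading, and they propose to fit means and shifts jointly by ordinary least squares (OLS).

Their main theorem concerns the consistency of this estimator as the number of environments grows. Its proof expands each variance into a double sum over the covariances of the estimated shifts. We show that these covariances can be avoided. An individual mean cannot be learned, because raising all means and lowering all later shifts affects only the first environment. The difference between two arms that often share an environment can be learned, because the shift cancels there. The same reasoning shows that a hypothesis is missing from the theorem: two arms may both be sampled often and yet be compared, directly or indirectly, only finitely many times.

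**Our contribution and organisation:** Section 2 gives the setting, related work and the original statement. *We do not prove part 2 of that statement verbatim, because it is false.* Section 3 gives the exact criterion for non-adaptive policies (Theorem 1), which contains everything that the original argument establishes, and then the counterexample (Proposition 1). Section 4 treats all adaptive policies (Theorem 2), and Section 5 concludes. The proofs are in the Supplementary Materials and use no result from the cited literature.

**Notation:** Bold letters are vectors and matrices, a prime is a transpose, $\|\cdot\|$ is the Euclidean norm, and $[K]=\{1,\dots,K\}$. We write $\mathbb E$, $\mathbb V$ and $Cov$ for expectation, variance and covariance, and $\mathbf 1[E]$ for the indicator of $E$. Limits are taken as the number of samples $N$ tends to infinity, and dependence on $N$ is suppressed.

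## 2 Problem Formulation & Related Work

### 2.1 BAI with Global Environment Shifts

Time is divided into infinitely many consecutive environments of finite length. At time $t$ the learner sees the index $j^t$ of the current environment, chooses an arm $i^t\in[K]$ and receives
$$r^t=\mu_{i^t}+s_{j^t}+\epsilon^t .$$
Here $s_1=0$, and $\epsilon^t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of the past and of $i^t$. The shifts and change points are fixed. If they are random and independent of the noise, we condition on them. A policy is *non-adaptive* if its sequence of arms is fixed in advance.

After $N$ samples, let $J$ be the number of environments seen and $n_{ij}$ the number of samples of arm $i$ in environment $j$. Put
$$N_i=\sum_j n_{ij},\qquad L_j=\sum_i n_{ij},\qquad W_{ab}=\sum_j\min(n_{aj},n_{bj}).$$
We call $W_{ab}$ the *overlap* of arms $a$ and $b$. We always assume that the first environment has ended, so that $L_1$ is a constant.

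The OLS estimator minimises $\sum_{t\le N}(r^t-\hat\mu_{i^t}-\hat s_{j^t})^2$ subject to $\hat s_1=0$. It is *valid* if the minimiser is unique for all large $N$. An estimator is *consistent* if it converges in probability to its target whatever the parameter values.

### 2.2 Related Work

**BAI with common shifts:** Zierahn et al. [3] and Kim [4] study fixed-confidence BAI under additive shifts. The former cite the consistency result of [1] as their closest precedent. We know of no other proof of that result and no earlier correction.

**Block designs:** Under a non-adaptive policy the model is a block design, with environments as blocks. Tjur [5] identified the variance of an estimated treatment difference with an electrical resistance. Jochmans and Weidner [6] relate precision to graph connectivity, and Chen, Xi and Yu [7] obtain upper bounds from flows and lower bounds from voltages. These works are the closest to Theorem 1, which could also be derived from Tjur's formula. Our inequality (4) is classical: it consists of the Gauss–Markov bound and its Cauchy–Schwarz dual, the easy halves of Thomson's and Dirichlet's principles. Using it directly removes the need for network theory. Wu [8] characterised the consistent directions of least squares in fixed dimension.

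**Adaptive regression:** Lai and Wei [9] treat adaptive designs of fixed dimension. With a growing number of nuisance parameters, least squares may be asymptotically biased, as in Nickell's panel model [10], and our two-armed example is an instance of this effect. The proof of Theorem 2 combines three standard devices: a change of measure, a table of noise variables drawn in advance (see [2] for both), and projection of the noise onto a larger model.

### 2.3 Effect of Unbalanced Sampling on the Existing Proof

In our notation, the original statement reads as follows.

**Claim** ([1, Theorem 1]). *Consider a policy with a valid OLS estimator and $N_i\to\infty$ for every arm, and let $J\to\infty$. Suppose that all variances and covariances of $\hat s_2,\dots,\hat s_J$ lie in a fixed interval $[v^*,w^*]\subset(0,\infty)$. Then:*

1. *$\hat\mu_i$ is inconsistent;*
2. *$\hat\mu_1-\hat\mu_2$ is consistent whenever $J\in o(N)$ and $N_1,N_2\in\Theta(N)$.*

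The proof of part 2 in [1] bounds the variance by $w^*D^2+o(1)$, where
$$D=\sum_{j=1}^J\left|\frac{n_{1j}}{N_1}-\frac{n_{2j}}{N_2}\right|\in[0,2].$$
It then asserts that the growth conditions force $D\to0$. They do not. Indeed,
$$1-\frac D2=\sum_j\min\left(\frac{n_{1j}}{N_1},\frac{n_{2j}}{N_2}\right)\le\frac{W_{12}}{\min(N_1,N_2)},\tag{1}$$
so $D\to2$ whenever $N_1,N_2\to\infty$ and the two arms share only finitely many environments.

That proof also treats the estimator as unbiased and Gaussian given the counts $n_{ij}$. This is correct for non-adaptive policies but can fail when the counts depend on the rewards. We therefore treat the two cases separately.

## 3 Linear Regression for the Selection Policy

### 3.1 Ordinary Least Squares (OLS) Estimator

Write the model as $\mathbf r=\mathbf X\boldsymbol\theta+\boldsymbol\epsilon$, with $\boldsymbol\theta=(\mu_1,\dots,\mu_K,s_2,\dots,s_J)'$. The columns of $\mathbf X$ are the indicators of the arms and of environments $2,\dots,J$. Let $\mathbf H$ be the orthogonal projection onto their span. Then $\mathbf X\hat{\boldsymbol\theta}=\mathbf H\mathbf r$, and under validity $\hat{\boldsymbol\theta}=(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf r$.

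#### Consistency of the mean estimator

Join two arms by an edge if infinitely many environments contain a sample of both. Call two arms *linked* if this graph has a path between them.

**Theorem 1.** *Consider a non-adaptive policy with a valid OLS estimator.*

1. *For every arm, $\mathbb V[\hat\mu_i]\ge\sigma^2/L_1$, and $\hat\mu_i$ is inconsistent.*
2. *$\hat\mu_1-\hat\mu_2$ is consistent if and only if arms 1 and 2 are linked.*

The proof is in Supplementary Materials A. The law of the estimation error does not depend on $\boldsymbol\theta$ here, so each inconsistency holds at every parameter value. A policy that randomises independently of the rewards is handled by conditioning on its sequence of arms.

For non-adaptive policies, Theorem 1 yields part 2 of the Claim in each of the following cases.

- **$D$ does not tend to 2.** By (1), $W_{12}$ is unbounded, so the two arms are joined by an edge. This includes the case $D\to0$ handled in [1].
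- **Round-robin sampling.** If $J\in o(N)$, infinitely many environments are long enough to contain every arm.
- **$K\le3$, with two distinct arms in every environment.** Each arm is sampled infinitely often and so has a neighbour. A graph on at most three vertices with no isolated vertex is connected.

### 3.2 Requirements for Consistency

Section 3.2 of [1] imposes two requirements on a policy: an initialisation that connects all arms, and two distinct arms at the start of each environment. From four arms onwards, these requirements do not rescue the Claim.

**Proposition 1.** *Let $K\ge4$ and $n_0=2(K-1)$. Consider the following schedule.*

- *Each environment $j\le n_0$ has length $K$, and every arm is sampled once in it.*
- *Each environment $j>n_0$ has length $j$, and the policy cycles through the arms with the same parity as $j$.*

*Both requirements and all hypotheses of part 2 of the Claim hold, with $v^*=\sigma^2/(2K)$ and $w^*=2\sigma^2$. Nevertheless, $\mathbb V[\hat\mu_1-\hat\mu_2]\ge\sigma^2/(n_0K)$, and $\hat\mu_1-\hat\mu_2$ is inconsistent.*

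The verification is in Supplementary Materials B. For $K=4$, the policy performs six rounds of round-robin sampling and then alternates between the pairs $\{1,3\}$ and $\{2,4\}$. The error is Gaussian, so the probability of ranking arms 1 and 2 incorrectly stays bounded away from zero.

## 4 Adaptive Allocation Policies

Write $\delta_i=\hat\mu_i-\mu_i$ and $\eta_j=\hat s_j-s_j$, so that $\eta_1=0$. The next theorem needs no covariance assumption. It holds for any choice of least squares solution, so it does not need validity either.

**Theorem 2.** *Consider any policy, possibly adaptive and randomised.*

1. *No estimator of an individual mean $\mu_i$ is consistent. Moreover, at every parameter value, the vector $\hat{\boldsymbol\mu}$ fails to converge in probability to $\boldsymbol\mu$.*
2. *For every $N$,*
$$\mathbb E\Big[\max_{a\ne b}W_{ab}(\delta_a-\delta_b)^2\Big]\le2\sigma^2K\sqrt{3JN}.\tag{2}$$
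*Consequently, $\hat\mu_1-\hat\mu_2$ is consistent if $J\in o(N)$ and, almost surely, $N_1,N_2\in\Theta(N)$ and*
$$\limsup D<2.\tag{3}$$

The proof is in Supplementary Materials A. Condition (3) is the only hypothesis added to the Claim. It asks that $D$ stay away from its largest possible value, whereas the argument of [1] needs $D\to0$. By Proposition 1, it cannot be dropped. Nor can it be replaced by the linking condition: Supplementary Materials B gives a two-armed adaptive policy that samples both arms in every environment and satisfies the growth conditions, yet has an inconsistent difference.

Bound (2) also allows comparison through a third arm. After initialisation, the LinLUCB policy of [1] samples two distinct arms per round, and at most $J$ rounds straddle a change of environment. Suppose that, almost surely, some arm $l$ takes part in all but $o(N)$ rounds. Then $W_{al}\ge N_a-J-o(N)$ for $a\neq l$. Comparing arms 1 and 2 with $l$ in (2) gives part 2 of the Claim without (3). We do not prove that LinLUCB always has such an arm.

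## 5 Conclusion and Discussion

Part 1 of the theorem of [1] holds for every policy, without its covariance and sampling assumptions. Part 2 needs a hypothesis on how arms share environments. For non-adaptive policies the exact hypothesis is that the two arms are linked. For adaptive policies, adding (3) to the original growth conditions suffices. Neither proof requires a covariance of the estimated shifts.

We leave open an exact criterion for adaptive policies and an unconditional consistency result for LinLUCB.

# Supplementary Materials

## A Analysis of Consistency of the OLS Estimator

**Proof of Theorem 1.** Given a vector $\mathbf c$, put $\mathbf g=\mathbf X(\mathbf X'\mathbf X)^{-1}\mathbf c$. The error of $\mathbf c'\hat{\boldsymbol\theta}$ is $\mathbf g'\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2\|\mathbf g\|^2)$, so consistency is equivalent to vanishing variance. We have $\mathbf c'\mathbf h=\mathbf g'\mathbf X\mathbf h$ for every $\mathbf h$, and $\mathbf g=\mathbf H\mathbf w$ whenever $\mathbf X'\mathbf w=\mathbf c$. Cauchy–Schwarz and $\|\mathbf H\mathbf w\|\le\|\mathbf w\|$ therefore give
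$$\sigma^2\frac{(\mathbf c'\mathbf h)^2}{\|\mathbf X\mathbf h\|^2}\ \le\ \mathbb V[\mathbf c'\hat{\boldsymbol\theta}]\ \le\ \sigma^2\|\mathbf w\|^2\qquad(\mathbf h\ne\mathbf 0,\ \ \mathbf X'\mathbf w=\mathbf c).\tag{4}$$

1\) Let $\mathbf h$ be $1$ on every arm and $-1$ on every shift. Then $\mathbf X\mathbf h$ is the indicator of the first environment, so $\mathbb V[\hat\mu_i]\ge\sigma^2/L_1$.

2\) Suppose that arms $a$ and $b$ have so far shared $M$ environments. In each of them, let $\mathbf w$ be $1/M$ on one sample of $a$ and $-1/M$ on one sample of $b$. Let $\mathbf w$ vanish elsewhere. The shifts cancel, so $\mathbb V[\hat\mu_a-\hat\mu_b]\le2\sigma^2/M$. Thus the difference along every edge is consistent, and so is the sum of these differences along a path.

Conversely, suppose that the component $S$ of arm 1 does not contain arm 2. After some environment $j_0\ge1$, no environment samples both $S$ and its complement. Let $\mathbf h$ be $1$ on the arms of $S$, $-1$ on the environments $j>j_0$ that sample $S$, and $0$ elsewhere. Then $\mathbf X\mathbf h$ is a $0/1$ vector that vanishes after environment $j_0$. Hence
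$$\mathbb V[\hat\mu_1-\hat\mu_2]\ge\frac{\sigma^2}{L_1+\dots+L_{j_0}},\tag{5}$$
which does not tend to zero. ∎

**Proof of Theorem 2.** 1) Fix the parameters. Form an alternative by adding $x\ne0$ to every mean and subtracting $x$ from $s_2,s_3,\dots$. Only the reward laws in the first environment change. The likelihood ratio of the first $N\ge L_1$ observations is therefore a single integrable variable $\Lambda$, the same for all $N$. If events $E_N$ determined by these observations satisfy $\mathbb P(E_N)\to0$, then their probabilities under the alternative, $\mathbb E[\Lambda\mathbf 1[E_N]]$, also tend to zero. So an estimator that converges to $\mu_i$ still converges to $\mu_i$ when the true value is $\mu_i+x$.

For the second assertion, note that $\mathbf H\boldsymbol\epsilon=\mathbf X(\hat{\boldsymbol\theta}-\boldsymbol\theta)$ has entries $\delta_{i^t}+\eta_{j^t}$. The indicator of every environment, including the first, lies in the column space of $\mathbf X$. Hence $\mathbf H\boldsymbol\epsilon$ and $\boldsymbol\epsilon$ have the same average $\bar\epsilon_j$ over environment $j$. With $\mathbf p_j=(n_{ij}/L_j)_{i\in[K]}$, this says
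$$\mathbf p_j'\boldsymbol\delta+\eta_j=\bar\epsilon_j.\tag{6}$$
Taking $j=1$ gives $\max_i|\delta_i|\ge|\bar\epsilon_1|$, and $\bar\epsilon_1\sim\mathcal N(0,\sigma^2/L_1)$ does not depend on $N$.

2\) Since $y^2+z^2\ge(y-z)^2/2$, for all $a\ne b$ we have
$$\|\mathbf H\boldsymbol\epsilon\|^2=\sum_{i,j}n_{ij}(\delta_i+\eta_j)^2\ge\tfrac12W_{ab}(\delta_a-\delta_b)^2 .$$

Draw independent $\mathcal N(0,\sigma^2)$ variables $\epsilon_{ij}^k$ in advance, and let the $k$-th sample of arm $i$ in environment $j$ use the noise $\epsilon_{ij}^k$. This leaves the law of the process unchanged. For each fixed $n$, the variable $Z_{ij}(n)=n^{-1/2}\sum_{k\le n}\epsilon_{ij}^k$ is $\mathcal N(0,\sigma^2)$.

The column space of $\mathbf X$ lies in the space of vectors that are constant on each arm–environment cell. Projecting $\boldsymbol\epsilon$ onto this larger space and applying Cauchy–Schwarz gives, on every sample path,
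$$\|\mathbf H\boldsymbol\epsilon\|^2\le\sum_{i,j:\,n_{ij}>0}Z_{ij}(n_{ij})^2\le\Big(KJ\sum_{i,j}\sum_{n=1}^{L_j}Z_{ij}(n)^4\Big)^{1/2}.$$
The last sum does not involve the policy. It has $KN$ terms, each with mean $3\sigma^4$. Jensen's inequality yields $\mathbb E\|\mathbf H\boldsymbol\epsilon\|^2\le\sigma^2K\sqrt{3JN}$, which proves (2).

If $J\in o(N)$, then (2) shows that $(W_{12}/N)(\delta_1-\delta_2)^2\to0$ in probability. By (1), (3) and $N_1,N_2\in\Theta(N)$, we have $\liminf W_{12}/N>0$ almost surely. Hence $\delta_1-\delta_2\to0$ in probability. ∎

## B Verification of the Counterexamples

Theorems 1 and 2 do not depend on this section.

**Proof of Proposition 1.** The first environment contains every arm, so the estimator is valid for $N\ge K$. Each parity class has at least two arms, so every environment starts with two distinct arms. An arm receives at least $\lfloor j/K\rfloor$ samples in each completed environment $j>n_0$ of its parity. Thus $N$ and all $N_i$ are $\Theta(J^2)$, and the growth conditions hold. Inequality (5), with $S$ the odd arms and $j_0=n_0$, gives the stated lower bound.

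It remains to check the covariance hypothesis. For any non-adaptive policy, put $u_i=\delta_i-\mathbf p_1'\boldsymbol\delta$. This is the error $\mathbf g'\boldsymbol\epsilon$ for a vector $\mathbf c$ that sums to zero on the arms and vanishes on the shifts. Each environment indicator equals $\mathbf X\mathbf h$ for some $\mathbf h$ that is constant on the arms, and then $\mathbf g'\mathbf X\mathbf h=\mathbf c'\mathbf h=0$. So $\mathbf u$ is uncorrelated with every $\bar\epsilon_j$. By (6),
$$\delta_i=\bar\epsilon_1+u_i,\qquad\eta_j=\bar\epsilon_j-\bar\epsilon_1-\mathbf p_j'\mathbf u .$$
Consequently, for $j,m\ge2$,
$$Cov(\hat s_j,\hat s_m)=\frac{\sigma^2}{L_1}+\frac{\sigma^2}{L_j}\mathbf 1[j=m]+Cov(\mathbf p_j'\mathbf u,\mathbf p_m'\mathbf u).\tag{7}$$
The $\mathbf p_j$ are probability vectors, so the last term is at most $\max_i\mathbb V[u_i]$ in absolute value.

In the example, $L_1=K$ and $\mathbf p_1$ is uniform. Let $N\ge n_0K$. In each of the first $n_0$ environments, let $\mathbf w$ give weight $(\mathbf 1[a=i]-1/K)/n_0$ to the sample of arm $a$, and let it vanish elsewhere. By (4),
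$$\mathbb V[u_i]\le\frac{\sigma^2(1-1/K)}{n_0}=\frac{\sigma^2}{2K}.$$
So every value in (7) lies in $[\sigma^2/(2K),\,2\sigma^2]$.

The same interval works for $K\le N<n_0K$. In that range $\mathbf p_j'\mathbf u=0$ for every completed environment, and weights on the first environment alone give $\mathbb V[u_i]\le\sigma^2(1-1/K)$. ∎

**A conjecture of [1].** If a non-adaptive policy links all arms, Theorem 1 gives $\mathbb V[u_i]\to0$. The identities above then show that $\mathbb V[\hat\mu_i]\to\sigma^2/L_1$ and that $Cov(\hat s_j,\hat s_m)\to\sigma^2/L_1$ for $j\ne m$. For such policies, this proves the limits conjectured in the supplement of [1], where they are written for $\sigma=1$.

**A two-armed adaptive example.** Let $K=2$, $\mu_1+\mu_2=0$ and $s_j=0$, and let environment $j$ have length $j+1$. In each environment, sample both arms once. If the two rewards have a positive sum, give the remaining $j-1$ samples to arm 2. Otherwise give them to arm 1. These decisions are independent fair coin flips, so $N_i/N\to1/2$ almost surely by Kolmogorov's strong law. Also $J\in o(N)$.

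Let $e_j$ be the average noise of arm 1 in environment $j$ minus that of arm 2. Minimising over the shifts shows that, at the end of environment $J$, the error $\delta_1-\delta_2$ is the average of $e_1,\dots,e_J$ with weights $n_{1j}n_{2j}/L_j=j/(j+1)$. The $e_j$ are independent and have bounded variances.

Let $y,z$ be the first two noise variables in environment $j$. Each has expectation $\sigma/(2\sqrt\pi)$ when multiplied by $\mathbf 1[y+z>0]$. Therefore
$$\mathbb E[e_j]=\mathbb E\big[(y-z/j)\mathbf 1[y+z>0]\big]+\mathbb E\big[(y/j-z)\mathbf 1[y+z\le0]\big]=\Big(1-\frac1j\Big)\frac{\sigma}{\sqrt\pi}.$$
By Chebyshev's inequality, $\delta_1-\delta_2\to\sigma/\sqrt\pi$ in probability along the ends of the environments. The difference is thus inconsistent, although the two arms share every environment.
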